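# The Price of Detaching: Sharp Convergence Exponents of SDE-Based Losses under Linear Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The BSDE loss for linear Kolmogorov equations has a gradient estimator whose variance vanishes at the solution. Richter and Berner (2022) consider two cheaper variants with the same property. One detaches the stochastic integral, and the other models its integrand by a second network. We show that both savings have a statistical price.

We consider periodic, uniformly parabolic equations with smooth coefficients and a source term, in dimension $d\ge3$. The solution lies in a Sobolev ball of order $s>1$. Training uses $n$ uniformly started, continuous-time trajectories, once each. For training rules that are linear in the labels, the optimal $L^2$ errors of the Feynman–Kac, detached, two-network and BSDE losses are $n^{-\alpha}$ up to logarithms, with the respective exponents

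$$\frac{s}{D+2s}<\frac{s}{D+2}<\frac sD\Big(1-\frac{2}{D+2s}\Big)<\frac sD,\qquad D=d+1 .$$

Preconditioned stochastic gradient descent attains all four. The last lower bound holds for nonlinear methods as well. The first two extend to every architecture and optimizer if the residuals carry a Gaussian perturbation of any fixed relative size.

## 1. Introduction

This paper asks how much accuracy a robust loss can extract from a given number of trajectories. Table 1 gives the answer for four losses.

| Loss | Zero gradient variance at the solution | Trajectories needed for error $\varepsilon$ |
|---|---|---|
| Feynman–Kac | no | $\varepsilon^{-D/s}\cdot\varepsilon^{-2}$ |
| Detached BSDE | yes | $\varepsilon^{-D/s}\cdot\varepsilon^{-2/s}$ |
| Two-network BSDE | yes | $\varepsilon^{-D/s}\cdot\varepsilon^{-\frac2s\cdot\frac{D}{D+2s-2}}$ |
| BSDE | yes | $\varepsilon^{-D/s}$ |

*Table 1. Optimal sample complexity of linear training in the setting of Section 2, up to logarithmic factors.*

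The Feynman–Kac formula turns a linear parabolic PDE into a regression problem with noisy labels. Subtracting the stochastic integral of the model's own gradient removes the noise once the model is exact. Richter and Berner (2022) prove that the resulting BSDE loss is *robust*: its gradient estimator has zero variance at the solution and small variance nearby.

Backpropagation through the integral is expensive, so they also propose to detach it or to use a separate network for its integrand. All three variants have zero variance at the solution, and this criterion cannot rank them. We show that their convergence rates can.

The mechanism is easiest to see for the detached loss. At resolution $1/N$ there are $N^D$ unknown coefficients. An error of size $\varepsilon$ at this resolution has a gradient of size $N\varepsilon$, and so produces label noise of size $N\varepsilon$. This suggests that each coefficient needs $N^2$ trajectories. The full BSDE gradient correlates the same fluctuation with the path and uses it as signal.

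The difficulty in proving such a bound is that the learner controls the noise. It can learn late times first and sweep backward, and a nonlinear learner can also shape the distribution of the noise. In the setting of Section 2, our contributions are the following.

- We prove lower bounds with four different exponents for linear training with arbitrary features, step sizes and preconditioners. For the two-network loss, the second network may be trained in any way (Theorem 2.3).
- We extend the Feynman–Kac and detached bounds to all nonlinear methods, under an arbitrarily small relative perturbation of the residuals (Theorem 2.5).
- We show that stochastic gradient descent attains each exponent, with or without this perturbation (Proposition 2.7).

### 1.1 Related Work

The Feynman–Kac loss is due to Beck et al. (2021), and BSDE losses go back to E et al. (2017). Learned martingale control variates and their robustness are studied by Sabate Vidales et al. (2018), Nüsken and Richter (2021), Zhou et al. (2021), and Richter and Berner (2022).

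Using the current approximation as a control variate is an older idea. Gobet and Maire (2005) prove geometric convergence of such a scheme down to an approximation error; see also Billaud-Friess et al. (2019). Our upper bound for the detached loss follows that principle, combined with a standard recursion for stochastic gradient descent (Moulines and Bach, 2011).

The two outer exponents are familiar. The exponent $s/(D+2s)$ is that of nonparametric regression (Stone, 1982), and $s/D$ is that of randomized approximation from exact function values (see Krieg, 2017).

The closest minimax results that we know are those of Lu et al. (2022) for Ritz and residual losses of elliptic equations, and of Blanchet et al. (2023) for quadrature with regression-adjusted control variates. Mou (2026) and Tepakbong et al. (2026) give recent upper bounds for learning from diffusions and from Feynman–Kac labels. We are not aware of earlier lower bounds that separate robust losses from each other, or of earlier appearances of the two middle exponents for these losses.

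In the nonlinear bound, the passage from Fisher information to mutual information follows Aras et al. (2019). Bounding the Fisher trace through one-dimensional projections of the score follows Barnes et al. (2020).

### 1.2 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Q=\mathbb T^d\times[0,1]$ and $D=d+1$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\nabla$ is the spatial gradient. The positive constants $c,C$ depend only on $d$, $s$ and the coefficients $b,\sigma$, and may change between occurrences.

## 2. Sample Complexity of SDE-Based Losses

We consider the Kolmogorov equation with a source term, as in Appendix C of Richter and Berner (2022):

$$(\partial_t+L)V+k=0\ \text{ on }Q,\qquad V(\cdot,1)=g,\qquad L=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla. \tag{1}$$

**Assumption 1.** We have $d\ge3$ and $s>1$. The coefficients $b,\sigma$ are smooth on $Q$, and $\sigma\sigma^\top$ is uniformly positive definite.

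This assumption is in force throughout. The data $(g,k)$ are such that the solution lies in

$$\mathcal V=\{V\in C^\infty(Q):\|V\|_{H^s(Q)}\le1\}.$$

Every $V\in\mathcal V$ arises from some pair $(g,k)$.

A *trajectory* consists of a uniform point $Z=(\xi,\tau)\in Q$, an independent Brownian motion $W$, and the solution of $dX_t=b\,dt+\sigma\,dW_t$ with $X_\tau=\xi$. We write $\mathbb E_z$ for expectation given $Z=z$. The payoff and the stochastic integrals are

$$F=g(X_1)+\int_\tau^1k(X_t,t)\,dt,\qquad \widetilde S_r=\int_\tau^1(\sigma^\top r)(X_t,t)\cdot dW_t,\qquad S_u=\widetilde S_{\nabla u}.$$

Itô's formula gives $F=V(Z)+S_V$. For a function $u$ and a vector field $r$, the residual is therefore

$$e(u,r):=F-u(Z)-\widetilde S_r=(V-u)(Z)+\widetilde S_{\nabla V-r}.$$

With $\|r\|_*^2:=\mathbb E\widetilde S_r^2$, its second moment is

$$\mathcal L(u,r):=\mathbb E\,e(u,r)^2=\|V-u\|^2+\|\nabla V-r\|_*^2. \tag{2}$$

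The four losses use (2) in different ways. The Feynman–Kac loss (FK) sets $r=0$. The BSDE loss sets $r=\nabla u$ and differentiates both arguments. The detached loss (detach) sets $r=\nabla u$ and differentiates only the first. The two-network loss (grad) gives $r$ its own parameters.

### 2.1 Training Methods

Except for the BSDE loss, the sample gradient with respect to the parameters $\vartheta$ of $u$ is

$$-2\,(Y-u(Z))\,\nabla_\vartheta u(Z),\qquad\text{where } Y=F-\widetilde S_r .$$

We call $Y$ the *label*. A trajectory reaches $u$ only through the pair $(Z,Y)$, and our lower bounds rest on this fact.

**Definition 2.1 (Types of methods).** A method processes $n$ independent trajectories in turn. Before the $i$-th one, it chooses a bounded measurable field $r_i$, which determines the label $Y_i$. At the end it returns $\hat u\in L^2(Q)$. It may use $n,s,b,\sigma$ and an independent random seed. It has

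- *type BSDE* if $\hat u$ is a function of $(Z_i,W_i,F_i)_{i\le n}$;
- *type grad* if $r_i$ is a function of $(Z_j,W_j,F_j)_{j<i}$ and $\hat u$ is a function of $(Z_i,Y_i)_{i\le n}$;
- *type detach* if, moreover, $r_i$ is a function of $(Z_j,Y_j)_{j<i}$;
- *type FK* if, moreover, $r_i=0$.

Mini-batches are covered by holding $r_i$ fixed for several steps. As in the algorithm of Richter and Berner, trajectories are not reused to form new labels.

**Definition 2.2 (Linear methods).** A method of type FK or grad is *linear* if $\hat u$ is affine in $Y_1,\dots,Y_n$, with coefficients that may depend arbitrarily on the seed and on $Z_1,\dots,Z_n$. For type detach we also require $r_i$ to be affine in $(Y_j)_{j<i}$, with coefficients depending on the seed and on $(Z_j)_{j<i}$. In all cases we assume $\sup_{V\in\mathcal V}\mathbb E\|r_i\|_\infty^2<\infty$.

This covers any model $u$ that is affine in its parameters, such as random features or a linearized network. The model may be trained with any prescribed schedule of step sizes, batch sizes, momentum and averaging. It may use any preconditioner built from the points $Z_j$. For type grad, there is no restriction on how $r_i$ is learned.

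### 2.2 A Strict Hierarchy

For each type $\bullet$, let

$$\mathcal R_n^\bullet=\inf\ \sup_{V\in\mathcal V}\big(\mathbb E\|\hat u-V\|^2\big)^{1/2}.$$

The infimum runs over linear methods of that type, or over all methods if the type is BSDE. Set

$$\alpha_{\rm FK}=\frac s{D+2s},\quad \alpha_{\rm detach}=\frac s{D+2},\quad \alpha_{\rm grad}=\frac sD\cdot\frac{D+2s-2}{D+2s},\quad \alpha_{\rm BSDE}=\frac sD .$$

Since $s>1$, these numbers are strictly increasing.

**Theorem 2.3 (Optimal exponents).** *Under Assumption 1, for all large $n$,*

$$c\,n^{-\alpha_\bullet}\le\mathcal R_n^\bullet\le C\,(n/\log^4n)^{-\alpha_\bullet}\qquad\text{for }\bullet\in\{{\rm FK},{\rm grad},{\rm BSDE}\},$$

$$c\,(n\log n)^{-\alpha_{\rm detach}}\le\mathcal R_n^{\rm detach}\le C\,(n/\log^4n)^{-\alpha_{\rm detach}} .$$

*Proof.* See Appendix A.2 for the lower bounds and Proposition 2.7 for the upper bounds. ∎

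In terms of exponents, one trajectory is as valuable to the BSDE loss as one exact value of $V$. Detaching has the same effect as adding two dimensions. A second network recovers part of this loss, but Table 1 shows that the recovered fraction tends to zero as $d\to\infty$ with $s$ fixed.

The next lemma explains why sweeping backward in time does not rescue the detached loss. Write

$$\mathcal Gf(z)=\mathbb E_z\int_\tau^1f(X_t,t)\,dt .$$

If $f$ marks the part of $Q$ that is still unlearned, a label at $z$ has squared signal proportional to $f(z)$ and noise variance at least of order $N^2\mathcal Gf(z)$. The lemma bounds the average ratio, whatever the shape of that part.

**Lemma 2.4 (Signal against accumulated noise).** *For every smooth $f\ge0$ and every $\varepsilon>0$,*

$$\int_Q\frac{f}{\varepsilon+\mathcal Gf}\le C\log\Big(1+\frac{\|f\|_\infty}{\varepsilon}\Big).$$

*Proof.* The function $w=\varepsilon+\mathcal Gf$ solves $(\partial_t+L)w=-f$ with $w(\cdot,1)=\varepsilon$. Hence

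$$(\partial_t+L)\log w=-\frac fw-\frac{|\sigma^\top\nabla w|^2}{2w^2}\le-\frac fw .$$

Start $X$ uniformly at time $0$. Itô's formula gives

$$\mathbb E\int_0^1\frac fw(X_t,t)\,dt\le\mathbb E\log\frac{w(X_0,0)}{\varepsilon}\le\log\Big(1+\frac{\|f\|_\infty}\varepsilon\Big).$$

The density of $X_t$ is at least $c$ (Appendix A.1), which proves the claim. ∎

### 2.3 Arbitrary Architectures and Optimizers

We now drop linearity and limit the precision of the residuals instead. Fix $\eta\in(0,1]$. An *$\eta$-perturbed method of type detach* chooses a pair $(u_i,r_i)$ of bounded functions as an arbitrary measurable function of its seed and its past observations. It then observes

$$Z_i\qquad\text{and}\qquad e_i(u_i,r_i)+\eta\,\mathcal L(u_i,r_i)^{1/2}\,G_i, \tag{3}$$

where the $G_i$ are independent standard normal variables. Its output is any measurable function of the seed and the observations. For type FK we require $r_i=0$.

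The perturbation is a fraction $\eta$ of the root mean square residual. It vanishes at the solution and so preserves robustness. The model includes deep networks trained with Adam on the perturbed residuals.

**Theorem 2.5 (Nonlinear training).** *Under Assumption 1, let $\bullet\in\{{\rm FK},{\rm detach}\}$, $n\ge1$ and $\eta\in(0,1]$. Every $\eta$-perturbed method of type $\bullet$ satisfies*

$$\sup_{V\in\mathcal V}\big(\mathbb E\|\hat u-V\|^2\big)^{1/2}\ge c\,\big(\eta^{5/2}/n\big)^{\alpha_\bullet}.$$

*Proof.* See Appendix A.3. ∎

**Remark 2.6 (Role of the restrictions).** Some restriction appears unavoidable. For times $t_j$ and smooth functions $c_j$, the function $w(z)=\mathbb E_z\sum_{t_j>\tau}c_j(X_{t_j})$ satisfies $S_w=\sum_{t_j>\tau}c_j(X_{t_j})-w(Z)$. With huge, nearly piecewise constant $c_j$, the digits of one exact label can spell out a discretized path for a nonlinear decoder. Similarly, a second network could signal to a nonlinear first network through the noise level. We do not analyze such schemes.

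### 2.4 Algorithms Attaining the Rates

Let $U_N$ consist of the functions that are trigonometric polynomials of degree at most $N$ in each space variable, and polynomials of degree at most $\lceil s\rceil$ in time on each interval $((j-1)/N,j/N]$. Discontinuity in time is harmless because the losses contain no time derivative.

For type $\bullet$, set

$$m=\frac n{\log^4n},\qquad N=\lceil m^{\alpha_\bullet/s}\rceil,\qquad N_1=\lceil m^{1/D}\rceil,\qquad \gamma=\frac{4s\log n}{n}.$$

Write $\bar t=\lceil Nt\rceil/N$ and $B(v,w)=(v,w)+(\nabla v,\nabla w)_*$. A trajectory defines three directions, each with a norm and an envelope. Here $C_0$ is a sufficiently large constant.

| Direction | Defining identity | Norm | Envelope $\Gamma$ |
|---|---|---|---|
| $\Xi_1\in U_N$ | $(\Xi_1,v)=v(Z)$ for $v\in U_N$ | $\Vert\cdot\Vert$ | $C_0N^D$ |
| $\Xi_2\in U_{N_1}^d$ | $(\Xi_2,r)_*=\widetilde S_r$ for $r\in U_{N_1}^d$ | $\Vert\cdot\Vert_*$ | $C_0N_1^D\log n$ |
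| $\Xi_3\in U_N$ | $B(\Xi_3,v)=v(Z)+S_v$ for $v\in U_N$ | $\Vert\cdot\Vert$ | $C_0N^{D-2}/\bar\tau$ |

Start from zero. For each trajectory, compute $e=e(u,r)$ and update as follows.

- **FK** ($r=0$) and **detach** ($r=\nabla u$): $u\leftarrow u+\gamma e\,\Xi_1$.
- **grad**: $u\leftarrow u+\gamma e\,\Xi_1$ and $r\leftarrow r+\gamma e\,\Xi_2$.
- **BSDE** ($r=\nabla u$): $u\leftarrow u+\gamma e\,\Xi_3$.

An update is skipped if the squared norm of its direction exceeds $4s\,\Gamma\log n$. This never happens for $\Xi_1$, so the first three methods are linear. Each update is a stochastic gradient step for the corresponding loss, preconditioned by a deterministic Gram matrix.

**Proposition 2.7 (Stochastic gradient descent).** *Under Assumption 1, for large $n$ and all $V\in\mathcal V$, the last iterate satisfies $\mathbb E\|\hat u-V\|^2\le Cm^{-2\alpha_\bullet}$. For all four losses, this remains true if the residuals are perturbed as in (3).*

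*Proof.* See Appendix A.4. ∎

## 3. Conclusion

Zero variance at the solution does not determine the statistical efficiency of a loss. In our setting, all three robust losses improve on the Feynman–Kac exponent. Under linear training, only the full BSDE loss attains the exponent of exact data.

This ordering agrees with the experiments of Richter and Berner (2022). There the single-network loss approximates the solution of the heat equation better than the two-network loss, and the detached loss performs poorly on the Black–Scholes example. Those experiments lie outside our assumptions.

Our lower bounds use the freedom to choose the source term, and they assume uniformly sampled starting points. We count trajectories rather than arithmetic operations, and our constants depend on $d$. The optimal exponents for $k=0$, or for adaptively chosen starting points, are not determined here.

## A. Proofs

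### A.1 Heat Kernel Bounds and Test Functions

Under Assumption 1, the transition density of the diffusion on $\mathbb R^d$ has two-sided Gaussian bounds (Aronson, 1968). After periodization, the transition density $p$ on the torus satisfies

$$p(\tau,\xi;t,x)\le C(t-\tau)^{-d/2},\qquad p(\tau,\xi;t,x)\ge c\quad\text{if }t-\tau\ge\tfrac14. \tag{4}$$

The function $\mu_\tau(x,t)=\int p(\tau,\xi;t,x)\,d\xi$ solves the Fokker–Planck equation with initial value $1$. The maximum principle and Schauder estimates give $c\le\mu_\tau\le C$ and $|\nabla\mu_\tau|\le C$. By the Itô isometry, with $A=\sigma\sigma^\top\,t^{-1}\int_0^t\mu_\tau\,d\tau$,

$$\|r\|_*^2=\int_Qt\;r\cdot Ar,\qquad c\,{\rm Id}\le A\le C\,{\rm Id},\qquad|\nabla A|\le C. \tag{5}$$

Let $Q_{\rm mid}=\mathbb T^d\times[\frac14,\frac12]$ and $Q_{\rm late}=\mathbb T^d\times[\frac34,1]$. We denote their $L^2$ norms by $\|\cdot\|_{\rm mid}$ and $\|\cdot\|_{\rm late}$.

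Fix a nonzero $\psi\in C_c^\infty((0,1)^D)$. The pair $\phi=(\psi\cos2\pi x_1,\ \psi\sin2\pi x_1)$ satisfies $|\nabla\phi|^2\ge c|\phi|^2$ pointwise. Orthonormalize its two components, which changes only the constant.

For an integer $N\ge1$, divide $Q_{\rm mid}$ into cubes $q$ of side $1/(4N)$. Let $\phi_q:Q\to\mathbb R^2$ be the copy of $\phi$ rescaled to $q$, with orthonormal components. The total number of components is $M=2\cdot4^dN^D$. For $\theta=(\theta_q)\in\mathbb R^M$, put $v_\theta=\sum_q\theta_q\cdot\phi_q$. Scaling and disjointness of the supports give

$$\|v_\theta\|=|\theta|,\qquad cN|\theta|\le\|\nabla v_\theta\|\le CN|\theta|,\qquad\|v_\theta\|_{H^s}\le CN^s|\theta|, \tag{6}$$

$$|\phi_q|^2\le CM,\qquad cN^2|\phi_q|^2\le|\nabla\phi_q|^2\le CN^2M. \tag{7}$$

For non-integer $s$, the Sobolev bound follows by interpolation.

Let $V_0$ be a multiple of $\cos2\pi x_1$ with $\|V_0\|_{H^s}=\frac13$. Set $h=c_0N^{-s}M^{-1/2}$, where $c_0\le1$ is so small that $\|hv_\theta\|_{H^s}\le\frac13$ whenever $|\theta|\le2\sqrt M$.

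**Lemma A.1 (Fourth moments).** *For every unit vector $a\in\mathbb R^M$ and every $z\in Q$, we have $\mathbb E_z(v_a(z)+S_{v_a})^4\le CM^2$.*

*Proof.* Let $f=|\sigma^\top\nabla v_a|^2$. By (7), $f\le CN^{D+2}$, and $\int f(x,t)\,dx\le CN^3$ for every $t$. By (4) and $d\ge3$,

$$\mathcal Gf\le C\int_0^1\min\{N^{D+2},\,N^3t^{-d/2}\}\,dt\le CN^D .$$

The Markov property gives $\mathbb E_z(\int_\tau^1f(X_t,t)\,dt)^2\le2\|\mathcal Gf\|_\infty^2$. The claim now follows from the Burkholder–Davis–Gundy inequality and $v_a^2\le CM$. ∎

### A.2 Proof of the Lower Bounds in Theorem 2.3

Repeat the construction above on $Q_{\rm late}$ at resolution $N'=\lceil n^{1/D}\rceil$. This gives functions $v'_{\theta'}$ indexed by $\theta'\in\mathbb R^{M'}$, where $M'\ge2n$. We bound the average error for the random solution

$$V=V_0+hv_\theta+c_0N'^{-s}v'_{\theta'}\in\mathcal V .$$

Here $\theta$ is uniform on $\{\pm1\}^M$, and $\theta'$ is independent and uniform on the unit sphere. The resolution $N$ is chosen below.

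**Step 1: the late part cannot be learned.** Condition on the seed, on $\theta$, and on all $(Z_i,W_i)$. The payoffs are then $n$ affine functions of $\theta'$. Let $P$ be the orthogonal projection onto the common kernel of their linear parts. Its rank is at least $M'/2$, so the conditional mean of $|P\theta'|^2$ is at least $\frac12$.

The reflection $\theta'\mapsto\theta'-2P\theta'$ preserves the law of $\theta'$ and all payoffs. It therefore preserves $\hat u$ and every $r_i$. The parallelogram law and (6) give, under this conditioning,

$$\mathbb E\|\hat u-V\|_{\rm late}^2\ge c\,n^{-2s/D},\qquad\mathbb E\|r_i-\nabla V\|_{\rm late}^2\ge c\,\varepsilon_n,\qquad\varepsilon_n:=n^{-2(s-1)/D}. \tag{8}$$

The first inequality is the lower bound for type BSDE.

**Step 2: the error of affine estimators.** From now on the method is linear. Let $\mathcal Z$ denote the seed together with $Z_1,\dots,Z_n$. Write $Y_i=V(Z_i)+\nu_i$, where $\nu_i$ is the stochastic integral $\widetilde S_{\nabla V-r_i}$ along trajectory $i$.

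We have $\mathbb E[\nu_i\mid V,\mathcal Z,W_1,\dots,W_{i-1}]=0$. Given $\mathcal Z$, the $\nu_i$ are thus orthogonal to each other and to every square-integrable function of $V$. Their variances $\rho_i=\mathbb E[\nu_i^2\mid\mathcal Z]$ depend only on the seed and on $Z_1,\dots,Z_i$. The Itô isometry, (4) and (8) give

$$\rho_i\ge c\,\mathbb E\big[\|\nabla V-r_i\|_{\rm late}^2\mid\mathcal Z\big]\ge c\,\varepsilon_n\qquad\text{if }\tau_i\le\tfrac12. \tag{9}$$

For type FK, the middle expression is at least $c\|\nabla V_0\|_{\rm late}^2$, a positive constant, because $\theta'$ is centered.

Define

$$J_{q,i}=\sum_{j<i}\frac{h^2|\phi_q(Z_j)|^2}{\rho_j},$$

omitting the terms with $\phi_q(Z_j)=0$. We claim that, for every $a\in\mathbb R^2$ and all $\mathcal Z$-measurable numbers $\beta_j$,

$$\mathbb E\Big[\Big(\beta_0+\sum_{1\le j<i}\beta_jY_j-a\cdot\theta_q\Big)^2\,\Big|\,\mathcal Z\Big]\ge\frac{|a|^2}{1+J_{q,i}}. \tag{10}$$

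Indeed, $\theta_q$ has identity covariance and is independent of the remaining coefficients of $V$. By orthogonality, the left side is at least $x^2+y^2$, where

$$x=\Big|a-h\sum_j\beta_j\phi_q(Z_j)\Big|,\qquad y=\Big(\sum_j\beta_j^2\rho_j\Big)^{1/2}.$$

Two applications of the Cauchy–Schwarz inequality give

$$|a|\le x+y\sqrt{J_{q,i}}\le\sqrt{x^2+y^2}\,\sqrt{1+J_{q,i}},$$

which proves (10).

Let $\Psi_i=\sum_q\min\{1,J_{q,i}\}$. Apply (10) to the coefficients of $(\hat u-V_0)/h$ along the components of the $\phi_q$. Bessel's inequality and $1/(1+J)\ge1-\min\{1,J\}$ yield

$$\mathbb E\|\hat u-V\|^2\ge h^2\,(M-2\,\mathbb E\Psi_{n+1}).$$

Consequently,

$$\mathbb E\Psi_{n+1}\le M/4\quad\Longrightarrow\quad\mathbb E\|\hat u-V\|^2\ge cN^{-2s}. \tag{11}$$

**Step 3: types FK and grad.** Suppose that $\rho_i\ge\rho$ whenever $\tau_i\le\frac12$, for a number $\rho\in(0,1]$. Then

$$\mathbb E\Psi_{n+1}\le nh^2M/\rho\le nN^{-2s}/\rho .$$

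Thus (11) applies with $N=\lceil C(n/\rho)^{1/(D+2s)}\rceil$, and the mean squared error is at least $c(\rho/n)^{2s/(D+2s)}$. Taking $\rho=c$ gives the exponent $\alpha_{\rm FK}$. Taking $\rho=c\,\varepsilon_n$ gives $\alpha_{\rm grad}$.

**Step 4: type detach.** Define

$$f_i=\frac1M\sum_{q:\,J_{q,i}<1}|\phi_q|^2 .$$

This function is smooth, bounded by $C$, and independent of $Z_i$.

At a point $z$ of the cube $q$, each partial derivative of $V$ has the form $\partial_lV_0(z)+h\,\theta_q\cdot\partial_l\phi_q(z)$. Since $r_i(z)$ is affine in the earlier labels, (10) and (7) imply

$$\mathbb E\big[|\nabla V-r_i|^2(z)\mid\mathcal Z\big]\ge c\,h^2MN^2f_i(z)\qquad\text{for }z\in Q.$$

By the Itô isometry, $\rho_i\ge c\,h^2MN^2\,\mathcal Gf_i(Z_i)$. Combining this with (9) and $h^2MN^2\le1$ gives

$$\rho_i\ge c\,h^2MN^2\big(\varepsilon_n+\mathcal Gf_i(Z_i)\big)\qquad\text{if }\tau_i\le\tfrac12 .$$

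Only cubes with $J_{q,i}<1$ contribute to the next increment of $\Psi$, and the increment is zero if $\tau_i>\frac12$. Hence

$$\Psi_{i+1}-\Psi_i\le\frac C{N^2}\cdot\frac{f_i(Z_i)}{\varepsilon_n+\mathcal Gf_i(Z_i)} .$$

Since $Z_i$ is uniform and independent of $f_i$, Lemma 2.4 gives $\mathbb E\Psi_{n+1}\le CN^{-2}n\log n$. Thus (11) applies with $N=\lceil C(n\log n)^{1/(D+2)}\rceil$. ∎

### A.3 Proof of Theorem 2.5

Let $V_\theta=V_0+hv_\theta$ with $\theta\sim\mathcal N(0,{\rm Id}_M)$. Write $\mathcal L_\theta$ and $e_\theta$ for the corresponding loss and residual. Set $\beta=2$ for type detach and $\beta=2s$ for type FK, and take

$$N=\big\lceil C_1(n\eta^{-5/2})^{1/(D+\beta)}\big\rceil$$

with a large constant $C_1$. We bound an average error, so we may fix the seed.

**Step 1: an experiment with a noise floor.** For a field $r$, let $\hat\theta(r)$ minimize $\|\nabla V_\theta-r\|_{\rm mid}$ over $\theta$. By (2), (5), (6) and Pythagoras' theorem,

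$$\mathcal L_\theta(u,r)\ge c_1h^2N^2\,|\theta-\hat\theta(r)|^2. \tag{12}$$

For type detach, set $\ell^2=c_1h^2N^2M/25$. For type FK, we have $\mathcal L_\theta(u,0)\ge c\|\nabla V_0\|_{\rm late}^2$ for all $\theta$, and we let $\ell^2$ be this constant. In both cases,

$$h^2M/\ell^2\le CN^{-\beta}. \tag{13}$$

In the *modified experiment*, the factor $\mathcal L_\theta^{1/2}$ in (3) is replaced by $\Lambda=\max\{\ell,\mathcal L_\theta^{1/2}\}$. By (2) and (6), $\Lambda$ is Lipschitz in $\theta$ with constant $ChN$.

**Step 2: Fisher information of one modified observation.** Fix $\theta$ and the past, and hence $(u,r)$. The residual has the form $e_\theta=e_0+\theta\cdot\chi$, where $a\cdot\chi=h(v_a(Z)+S_{v_a})$ for $a\in\mathbb R^M$.

Let $\zeta$ be the standard normal density. Given $Z=z$, the observation $y=e_\theta+\eta\Lambda G$ has density

$$p_\theta(y\mid z)=\frac1{\eta\Lambda}\,\mathbb E_z\,\zeta\Big(\frac{y-e_\theta}{\eta\Lambda}\Big).$$

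Differentiation under the expectation gives, for almost every $\theta$,

$$\nabla_\theta\log p_\theta(y\mid z)=\frac{\bar\chi(z,y)}{\eta\Lambda}+\mathbb E[G^2-1\mid z,y]\,\frac{\nabla_\theta\Lambda}\Lambda,\qquad\bar\chi(z,y)=\mathbb E[G\chi\mid z,y]. \tag{14}$$

This score is centered. Its second term has mean square at most $Ch^2N^2/\ell^2$.

For the first term, fix $(z,y)$ and let $a$ be a unit vector in the direction of $\bar\chi(z,y)$. Put $\zeta_2(x)=x^2\zeta(x)$. Jensen's inequality, Cauchy–Schwarz and Lemma A.1 give

$$p_\theta(y\mid z)\,|\bar\chi|^2\le\frac1{\eta\Lambda}\mathbb E_z\Big[(a\cdot\chi)^2\zeta_2\Big(\frac{y-e_\theta}{\eta\Lambda}\Big)\Big]\le\frac{Ch^2M}{\eta\Lambda}\sqrt{\Phi(y)},$$

where $\Phi(y)=\mathbb E_z\big[\zeta_2\big((y-e_\theta)/(\eta\Lambda)\big)^2\big]$. Next, use Cauchy–Schwarz with the weight $1+y^2/\Lambda^2$, and substitute $y=e_\theta+\eta\Lambda x$:

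$$\int\sqrt\Phi\,dy\le\Big(\pi\Lambda\int\Big(1+\frac{y^2}{\Lambda^2}\Big)\Phi\,dy\Big)^{1/2}\le C\eta^{1/2}\Lambda\Big(1+\frac{\mathbb E_ze_\theta^2}{\Lambda^2}\Big)^{1/2}.$$

Average over $z$ and use $\mathbb Ee_\theta^2\le\Lambda^2$. This gives $\mathbb E|\bar\chi|^2\le C\eta^{-1/2}h^2M$. By (13) and $N^2\le M$, the score (14) has mean square at most $C\eta^{-5/2}N^{-\beta}$.

**Step 3: mutual information.** Let $T$ be the transcript of the modified experiment, with density $p_\theta(T)$. The scores of successive observations are martingale differences, so their mean squares add.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef\le\tfrac12\,\mathbb E\big[|\nabla_\theta f|^2/f\big]$$

for positive, bounded, locally Lipschitz functions $f$ of $\theta$. Apply it to $f(\theta)=p_\theta(T)$ and integrate over $T$. For large $C_1$ we obtain

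$$I(\theta;T)\le Cn\,\eta^{-5/2}N^{-\beta}\le M/16 .$$

**Step 4: removing the floor.** The transcript determines $n+1$ points of $\mathbb R^M$: the points $\hat\theta(r_1),\dots,\hat\theta(r_n)$ and the coefficient vector of $(\hat u-V_0)/h$. Let $\mathcal B$ be the event that $\theta$ lies within distance $\sqrt M/5$ of one of them.

The Gaussian measure of a ball of this radius is at most $(2\pi)^{-M/2}$ times its volume, and hence at most $(\mathrm e/25)^{M/2}\le\mathrm e^{-M}$. If $\theta$ and $T$ were independent, $\mathcal B$ would have probability at most $(n+1)\mathrm e^{-M}\le\mathrm e^{-M/2}$, for large $C_1$. The data processing inequality for relative entropy therefore gives

$$\mathbb P(\mathcal B)\le\frac{I(\theta;T)+\log2}{M/2}\le\frac14 .$$

Run the original and the modified experiment with the same $\theta$, trajectories and $G_i$. Outside $\mathcal B$, (12) and the choice of $\ell$ show that the floor is never active. By induction on $i$, the two runs then coincide, and $\|\hat u-V_\theta\|^2\ge h^2M/25$.

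Finally, Markov's inequality gives $|\theta|\le2\sqrt M$, and thus $V_\theta\in\mathcal V$, with probability at least $\frac34$. In the original experiment, therefore,

$$\mathbb E\big[\|\hat u-V_\theta\|^2\,\mathbf 1_{\{V_\theta\in\mathcal V\}}\big]\ge h^2M/50=cN^{-2s}.$$

This proves the theorem. ∎

### A.4 Proof of Proposition 2.7

We use the parameters of Section 2.4. Let $\Pi$ be the $L^2$ projection onto $U_N$. It commutes with $\nabla$. The standard Jackson and Bernstein inequalities give

$$\|V-\Pi V\|\le CN^{-s},\qquad\|\nabla(V-\Pi V)\|\le CN^{1-s},\qquad\|\nabla v\|\le CN\|v\|\quad(v\in U_N).$$

Hence, for every $u\in U_N$,

$$\|\nabla(V-u)\|^2\le CN^2\big(\|V-u\|^2+N^{-2s}\big). \tag{15}$$

Equivalence of norms on polynomials of fixed degree also gives

$$\int_Qt\,v^2\ge c\int_Q\bar t\,v^2\qquad(v\in U_N). \tag{16}$$

We use the orthonormal basis $\{\omega\}$ of $U_N$ consisting of products of a real Fourier mode of frequency $\kappa$ and a Legendre polynomial on the $j$-th time interval. Each basis function satisfies $\omega^2\le CN$ and $|\nabla\omega|^2\le CN|\kappa|^2$.

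**Step 1: a duality estimate.** For $f\in U_N$, let $w_f\in U_N$ solve $B(w_f,v)=(f,v)$ for all $v\in U_N$. Testing with $v=w_f$ and using (5) and (16) gives $\|w_f\|+\|\bar t^{1/2}\nabla w_f\|\le C\|f\|$.

Next, test with $v=-\bar t\,\Delta w_f\in U_N$ and integrate by parts in space. By (5) and (16),

$$c\|\bar t\,\nabla^2w_f\|^2\le C\big(\|f\|+\|\bar t\,\nabla w_f\|\big)\,\|\bar t\,\nabla^2w_f\| .$$

Therefore

$$\|w_f\|+\|\bar t\,\nabla w_f\|+\|\bar t\,\nabla^2w_f\|\le C\|f\|. \tag{17}$$

Let $u^*$ be the $B$-orthogonal projection of $V$ onto $U_N$, and take $f=u^*-\Pi V$. Then

$$\|f\|^2=B(w_f,V-\Pi V)=\big(w_f-t\operatorname{div}(A\nabla w_f),\,V-\Pi V\big)\le CN^{-s}\|f\|.$$

Thus $\|u^*-V\|\le CN^{-s}$.

**Step 2: tails of the directions.** Let $|\Xi|$ denote the norm listed in Section 2.4. We show that, for large $C_0$,

$$\mathbb P\big(|\Xi|^2>y\,\Gamma\mid Z\big)\le2\mathrm e^{-y}\qquad(y\ge1). \tag{18}$$

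For the first direction, $\|\Xi_1\|^2=\sum_\omega\omega(Z)^2\le CN^D$ holds deterministically.

For the other two we use the following fact. If $\mathcal M$ is a continuous vector martingale started at zero, with total quadratic variation at most $v$, then $\mathbb P(|\mathcal M|>x)\le2\mathrm e^{-x^2/(2v)}$. This holds because $\cosh(\lambda|\mathcal M|)\,\mathrm e^{-\lambda^2\langle\mathcal M\rangle/2}$ is a supermartingale for every $\lambda>0$.

By (5) and (16) at resolution $N_1$, we have $\|\Xi_2\|_*^2\le C\sum(N_1/j)\,\widetilde S_\omega^2$, where $\omega$ runs over the componentwise basis of $U_{N_1}^d$. The sum is the squared norm of a martingale with quadratic variation at most

$$CN_1^d\sum_{j\le N_1}\frac{N_1}{j}\le CN_1^D\log n .$$

This proves (18) for $\Xi_2$.

For the third direction, note that $(\Xi_3,f)=B(\Xi_3,w_f)=w_f(Z)+S_{w_f}$. Set $\lambda_\omega=1+j|\kappa|^2/N$. By (17), $\sum_\omega\lambda_\omega^2(w_f,\omega)^2\le C\|f\|^2$. Cauchy–Schwarz now gives

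$$\|\Xi_3\|^2\le C\sum_\omega\lambda_\omega^{-2}\big(\omega(Z)+S_\omega\big)^2 .$$

Since $d\ge3$, we have $\sum_{|\kappa|_\infty\le N}(1+|\kappa|^2)^{-1}\le CN^{d-2}$. It follows that

$$\sum_\omega\lambda_\omega^{-2}\omega(Z)^2\le CN\sum_\kappa\frac1{\bar\tau(1+|\kappa|^2)}\le\frac{CN^{D-2}}{\bar\tau}.$$

The martingale with terminal value $(\lambda_\omega^{-1}S_\omega)_\omega$ has quadratic variation at most

$$C\sum_{j\ge N\bar\tau}\ \sum_{\kappa\ne0}\frac{N^2}{j^2|\kappa|^2}\le\frac{CN^{D-2}}{\bar\tau}.$$

This proves (18) for $\Xi_3$.

**Step 3: one update.** Let $r^*$ be the $\|\cdot\|_*$-orthogonal projection of $\nabla V$ onto $U_{N_1}^d$. Conditionally on the past, the Itô isometry gives $\mathbb E[e\,\Xi]=-\delta$, where

$$\delta=u-\Pi V\ \text{ for }\Xi_1,\qquad\delta=r-r^*\ \text{ for }\Xi_2,\qquad\delta=u-u^*\ \text{ for }\Xi_3 .$$

Let $\mathcal S$ be the event that the update is skipped. Since $1\le\Gamma\le Cn$, (18) implies

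$$\mathbb E[|\Xi|^2\mathbf 1_{\mathcal S}]\le Cn^{1-4s}\log n\le\gamma$$

for large $n$. Hence $|\mathbb E[e\,\Xi\mathbf 1_{\mathcal S}]|^2\le\gamma\,\mathbb Ee^2$. Expanding the square and using Young's inequality, the updated error $\delta^+$ satisfies

$$\begin{aligned}\mathbb E|\delta^+|^2&\le(1-\gamma)|\delta|^2+\gamma^2\,\mathbb Ee^2+4s\gamma^2\log n\;\mathbb E[e^2\Gamma]\\&\le(1-\gamma)|\delta|^2+\frac{C\gamma}{m\log^2n}\,\mathbb E[e^2\Gamma].\end{aligned} \tag{19}$$

**Step 4: FK, detach and BSDE.** In each of these cases we claim that

$$\mathbb E[e^2\Gamma]\le Cm\log n\,\big(\|\delta\|^2+N^{-2s}\big). \tag{20}$$

- For FK, $\mathcal L(u,0)\le\|\delta\|^2+C$ and $N^{D+2s}\le Cm$.
- For detach, (15) gives $\mathcal L(u,\nabla u)\le CN^2(\|\delta\|^2+N^{-2s})$, and $N^{D+2}\le Cm$.
- For BSDE, the bound $\mu_\tau\le C$ gives $\mathbb E[S_{V-u}^2\mid\tau]\le C\|\nabla(V-u)\|^2$. Since $1/\bar\tau\le N$ and $\mathbb E[1/\bar\tau]\le C\log n$,
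$$\mathbb E[e^2/\bar\tau]\le N\|V-u\|^2+C\log n\,\|\nabla(V-u)\|^2 .$$
Now use (15), Step 1 and $N^D\le Cm$.

Let $x_i=\mathbb E\|\delta_i\|^2$, so that $x_1\le C$. For large $n$, (19) and (20) give

$$x_{i+1}\le(1-\gamma/2)\,x_i+\gamma N^{-2s}.$$

Thus $x_{n+1}\le Cn^{-2s}+2N^{-2s}$.

**Step 5: grad.** The resolutions satisfy $N^D\le Cm$, and $N^{-2s}$ is comparable to $(N^D/m)\,N_1^{2-2s}$. Let $x_i=\mathbb E\|u_i-\Pi V\|^2$ and $y_i=\mathbb E\|r_i-r^*\|_*^2$. Then

$$\mathbb E\,\mathcal L(u_i,r_i)\le x_i+y_i+CN_1^{2-2s}.$$

Adding (19) for the two updates gives, for large $n$,

$$x_{i+1}+y_{i+1}\le(1-\gamma/2)(x_i+y_i)+\gamma N_1^{2-2s}.$$

Hence $\mathbb E\,\mathcal L(u_i,r_i)\le CN_1^{2-2s}$ for $i\ge n/2$. For these $i$, (19) for $\Xi_1$ alone yields

$$x_{i+1}\le(1-\gamma)x_i+C\gamma\,\frac{N^D}m\,N_1^{2-2s}\le(1-\gamma)x_i+C\gamma N^{-2s}.$$

Thus $x_{n+1}\le CN^{-2s}$.

In all four cases, adding the approximation error gives $\mathbb E\|\hat u-V\|^2\le CN^{-2s}\le Cm^{-2\alpha_\bullet}$. The iterates lie in finite-dimensional spaces and have second moments bounded uniformly over $\mathcal V$, so the moment condition of Definition 2.2 holds.

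Finally, the perturbation (3) does not change the mean of any update. It adds $\eta^2\mathcal L(u,r)\,\mathbb E\Gamma$ to $\mathbb E[e^2\Gamma]$, and this term obeys the same bounds as those in Steps 4 and 5. ∎
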